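# The Typical Error Probability of Random Codes over Classical-Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two results on i.i.d. code ensembles over classical-quantum (CQ) channels with a finite input alphabet and finite-dimensional output states, decoded with the optimal measurement.

The first is that the error exponent converges almost surely to $\max\{E_{\rm r}(R,Q),E_{\rm ex}(2R,Q)+R\}$. This holds for every input distribution $Q$ and every positive rate except the threshold $R_\infty$ below which typical codes make no errors. Cocco and Rodríguez Fonollosa showed that this expression is a lower bound; it is therefore the exact typical exponent.

The second concerns channels with two noncommuting output states, at rates between $R_\infty$ and the critical rate. There the error probability of a typical code equals an explicit sum over pairs of codewords, up to a factor tending to one exponentially fast. Above a rate $R^*$, this gives the error probability almost surely, constant included. Below $R^*$, it gives the exact polynomial prefactor for all such channels with pure or with full-rank states, and a stable limit law under arithmetic conditions.

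## I. Introduction

### A. Preliminaries

A CQ channel maps each symbol $x$ of a finite set $\mathcal X$ to a density operator $\sigma^x$ on a finite-dimensional space $\mathcal H$. A word $\mathbf x\in\mathcal X^n$ produces $\sigma^{\mathbf x}=\sigma^{x_1}\otimes\dots\otimes\sigma^{x_n}$. For a code $\mathcal C=(\mathbf x_1,\dots,\mathbf x_M)$ put $A_m=\sigma^{\mathbf x_m}$ and
$$F(\mathcal C)=\min_{\{\Pi_m\}}\sum_{m=1}^M\operatorname{Tr}A_m(I-\Pi_m),\qquad P_e(\mathcal C)=\frac{F(\mathcal C)}{M},$$
where the minimum is over all positive operator-valued measures (POVMs). Deleting codewords cannot increase $F$.

The random code $\mathsf C_n$ has $M=\lceil e^{nR}\rceil$ codewords, with $R>0$, and its symbols are drawn independently from $Q$. Its exponent is $E_n=-\frac1n\log P_e(\mathsf C_n)$. Logarithms are natural. Without loss of generality, $Q$ is positive on $\mathcal X$ and the supports of the states span $\mathcal H$. We exclude the trivial channel whose states are all equal. A channel is *noncommuting* if two of its states do not commute.

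Let $B(x,x')=\operatorname{Tr}\sqrt{\sigma^x}\sqrt{\sigma^{x'}}$ and $\Omega_s=\sum_xQ(x)(\sigma^x)^{1/(1+s)}$. Define
$$E_0(s)=-\log\operatorname{Tr}\Omega_s^{1+s},\qquad \Lambda(\theta)=\log\sum_{x,x'}Q(x)Q(x')B(x,x')^\theta,\qquad E_{\rm x}(r)=-r\Lambda(1/r).$$
Note that $\Lambda(1)=-E_0(1)$. The random coding and expurgated exponents are
$$E_{\rm r}(R,Q)=\max_{0\le s\le1}\{E_0(s)-sR\},\qquad E_{\rm ex}(R,Q)=\sup_{r\ge1}\{E_{\rm x}(r)-rR\}.$$
We set
$$E_{\rm trc}(R,Q)=\max\{E_{\rm r}(R,Q),\ E_{\rm ex}(2R,Q)+R\}.\tag{1}$$
With $X,X'$ independent and distributed as $Q$, the relevant rates are
$$R_\infty=-\tfrac12\log\mathbb P[B(X,X')>0],\qquad R^*=\tfrac12E_{\rm x}'(1),\qquad R_{\rm cr}=E_0'(1).$$
They satisfy $R_\infty\le R^*<R_{\rm cr}$ (Section II-A).

Burnashev and Holevo [2] proved the random coding bound for pure states. Holevo [3] proved the expurgated bound for arbitrary states. Dalai [4] established the sphere-packing bound, and Dalai and Winter [5] its constant-composition form. Renes [6] and Li and Yang [7] matched the sphere-packing bound at high rates. Cheng and Liu [8] proved the random coding bound for arbitrary states and every $Q$.

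Building on these works, Cocco and Rodríguez Fonollosa [1] showed that $\liminf_nE_n\ge E_{\rm trc}(R,Q)$ almost surely. (We use the statement in the revised version of [1]. An earlier version prints a strict inequality.) They obtained equality for the optimal $Q$ above the critical rate. For classical channels, the typical exponent was determined by Barg and Forney [9] and Merhav [10], and concentration was studied by Truong et al. [11].

Finer estimates are available in quantum hypothesis testing. Cheng and Liu [12] bounded the $M$-ary error from above by a constant times the sum of the pairwise errors; see also Lee and Lami [13]. They also showed that the binary error is within a factor of two of a harmonic mean. Nuradha et al. [14] proved that this mean is asymptotically exact for many copies of two noncommuting faithful states. These results do not give matching lower bounds for exponentially many codewords, where error events may overlap heavily.

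### B. Contribution

*1) First contribution.* Theorem 1 proves the converse to the bound of [1], for every channel as above, every $Q$, and every positive $R\ne R_\infty$. The exception at $R_\infty$ is necessary.

*2) Second contribution.* For noncommuting channels and $R_\infty<R<R_{\rm cr}$, Theorem 2 determines $P_e(\mathsf C_n)$ up to a factor $1+O(e^{-cn})$. Theorem 3 evaluates the result. For $R>R^*$ the error probability is asymptotically deterministic. For $R<R^*$, under the conditions stated there, we find its polynomial prefactor and its limit law.

The main tool is a two-sided estimate valid for every code. For states $A,A'$ with nonzero eigenvalues $a_i,a_j'$ and eigenvectors $u_i,u'_j$, the harmonic overlap of [12], [14] is
$$h(A,A')=\sum_{i,j}\frac{a_ia'_j}{a_i+a'_j}\,|\langle u_i,u'_j\rangle|^2 .$$
Put $H=\sum_{m<m'}h(A_m,A_{m'})$. For $y>0$ let $G_y(A)=A^2(A^2+y^2)^{-1}$. Let $O_y$ be the Hermitian block matrix with zero diagonal blocks and off-diagonal blocks $G_y(A_m)^{1/2}G_y(A_{m'})^{1/2}$. Since
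$$\frac2\pi\int_0^\infty\frac{a^2\,dy}{a^2+y^2}=a,\qquad \frac2\pi\int_0^\infty\frac{a^2b^2\,dy}{(a^2+y^2)(b^2+y^2)}=\frac{ab}{a+b},\tag{2}$$
we have $H=\frac1\pi\int_0^\infty\operatorname{Tr}O_y^2\,dy$. The large eigenvalues of $O_y$ are measured by
$$\Delta_\varepsilon=\int_0^\infty\big(1+\log(1+y^{-2})\big)\operatorname{Tr}\big[O_y^2\,\mathbf 1\{|O_y|>\varepsilon\}\big]\,dy.$$

**Lemma 1.** For any states $A_1,\dots,A_M$,
$$F\ge\frac{H-\Delta_\varepsilon}{1+2\varepsilon}\quad(\varepsilon>0),\qquad\qquad F\le\frac{H}{1-\varepsilon}+\Delta_\varepsilon\quad(0<\varepsilon<1).$$

*Proof.* See Appendix.

### C. Code Ensembles and POVM

Our lower bounds on the error probability hold for every POVM. The upper bound in Lemma 1 is attained by
$$\Pi_m=S^{-1/2}A_m^2S^{-1/2},\qquad S=\sum_mA_m^2,\tag{3}$$
with inverses taken on the support. This is Holevo's quadratically weighted measurement [15], analyzed for mixed states by Tyson [16]. Holevo proved it asymptotically optimal for a fixed number of nearly orthogonal pure states. The proof of Theorem 2 shows that it is asymptotically optimal for typical codes under the hypotheses of that theorem.

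Below, $c$ and $C$ denote positive constants that do not depend on $n$ or $y$ and may change between lines. An event is *typical* if it fails with probability $O(e^{-cn})$. By the Borel–Cantelli lemma, typical events hold for all large $n$ almost surely, however the codes of different lengths are coupled.

## II. First Result

**Theorem 1.** For every CQ channel as in Section I-A, every $Q$, and every $R>0$ with $R\ne R_\infty$,
$$\lim_{n\to\infty}E_n=E_{\rm trc}(R,Q)\quad\text{almost surely}.$$

*Proof.* We first recall the argument of [1] for the lower bound. For words, write $B(\mathbf x,\mathbf x')=\prod_iB(x_i,x'_i)$. Holevo's bound [3], $F\le\sum_{m\ne m'}B(\mathbf x_m,\mathbf x_{m'})$, gives $\mathbb EF^\theta\le M^2e^{n\Lambda(\theta)}$ for $0<\theta\le1$. By [8], $\mathbb EP_e\le2M^se^{-nE_0(s)}$ for $0\le s\le1$. Markov's inequality then yields $\liminf E_n\ge E_{\rm trc}$ almost surely.

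For $R<R_\infty$ we have $E_{\rm trc}=\infty$, because $E_{\rm x}(r)\ge2rR_\infty$, and nothing more is needed. It remains to prove $\limsup E_n\le E_{\rm trc}$ for $R>R_\infty$.

### A. Tilted Pairs of Codewords

For $\theta>0$ let $P_\theta(x,x')=Q(x)Q(x')B(x,x')^\theta e^{-\Lambda(\theta)}$. This symmetric distribution has marginal $p_\theta$ and mutual information $I_\theta$, and
$$D_\theta:=D(P_\theta\|Q\otimes Q)=\theta\Lambda'(\theta)-\Lambda(\theta)=I_\theta+2D(p_\theta\|Q).$$
We have $D_{0+}=2R_\infty$, $D_1=2R^*$ and $dD_\theta/d\theta=\theta\Lambda''(\theta)\ge0$. Thus $R_\infty\le R^*$, and $D_\theta$ is strictly increasing if $R_\infty<R^*$. Also $I_\theta>0$. Indeed, a product form for $B^\theta$ together with $B(x,x)=1$ would force $B\equiv1$, and all states would be equal.

**Lemma 2.** Let $\ell_s(x)=\operatorname{Tr}[(\sigma^x)^{1/(1+s)}\Omega_s^s]/\operatorname{Tr}\Omega_s^{1+s}$. Then $\mathbb E[\ell_s(X)\log\ell_s(X)]\le E_0'(s)$. Moreover, $R_{\rm cr}\ge R^*+I_1/2$.

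*Proof.* See Appendix.

Let $\mathcal T=\mathcal T(\theta,\delta)$ be the set of pairs of words with $B>0$ whose joint type is entrywise within $\delta$ of $P_\theta$. Write $o_\delta$ for a quantity that is arbitrarily small when $\delta$ is small and $n$ is large. On $\mathcal T$ we have $B=e^{n(\Lambda'(\theta)+o_\delta)}$. The method of types gives
$$\mathbb P[\mathcal T]\le e^{-n(D_\theta-o_\delta)},\qquad\max_{\mathbf x}\mathbb P[(\mathbf x,\mathbf X')\in\mathcal T]\le e^{-n((D_\theta+I_\theta)/2-o_\delta)},\tag{4}$$
and Hoeffding's inequality gives
$$\mathbb E[B^\theta\mathbf 1_{\mathcal T^c}]=e^{n\Lambda(\theta)}P_\theta^n(\mathcal T^c)\le Ce^{n(\Lambda(\theta)-c)}.\tag{5}$$

Next we express $h$ through the Nussbaum–Szkoła mapping [17]. Fix symbols $(x,x')$ with $B>0$, and use the eigenvalues and eigenvectors of $\sigma^x$ and $\sigma^{x'}$. Let $L$ take the value $\log(a_i/a'_j)$ with probability $\sqrt{a_ia'_j}\,|\langle u_i,u'_j\rangle|^2/B(x,x')$. Exchanging $x$ and $x'$ reverses the sign of $L$, and $L=0$ if $x=x'$. With conditionally independent $L_1,\dots,L_n$,
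$$h(\sigma^{\mathbf x},\sigma^{\mathbf x'})=B(\mathbf x,\mathbf x')\,\mathbb E\Big[\phi\Big(\sum_iL_i\Big)\,\Big|\,\mathbf x,\mathbf x'\Big],\qquad\phi(t)=\frac1{2\cosh(t/2)}.\tag{6}$$
In particular $h\le B/2$. The sum in (6) has mean zero when the joint type is symmetric, and also when the pair is drawn from $P_1^n$. Since $\phi(t)\ge\frac12e^{-|t|/2}$, Jensen's inequality gives
$$h\ge Be^{-C\sqrt n}\ \text{ for symmetric joint types},\qquad \mathbb Eh\ge e^{-nE_0(1)-C\sqrt n}.\tag{7}$$

### B. Rates $R_\infty<R\le R^*$

Choose $\theta\in(0,1]$ with $D_\theta=2R$, and put $b=e^{n\Lambda'(\theta)}$. We claim that for every $\eta>0$, typically
$$\max_{m<m'}h(A_m,A_{m'})\ge be^{-\eta n}.\tag{8}$$

Take $\theta'\in(0,\theta)$ with $\Lambda'(\theta')>\Lambda'(\theta)-\eta/2$. Take symmetric joint types supported on $\{B>0\}$ and converging to $P_{\theta'}$. Let $N$ count the pairs $m<m'$ with this type.

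One pair has this type with probability $q=e^{-n(D_{\theta'}+o(1))}$. Two pairs sharing a codeword both have it with probability
$$q^2e^{n(D(p_{\theta'}\|Q)+o(1))}\le q^2e^{n(D_{\theta'}/2+o(1))}.$$
Disjoint pairs are independent, so
$$\frac{\operatorname{Var}N}{(\mathbb EN)^2}\le e^{n(D_{\theta'}-2R+o(1))}+e^{n(D_{\theta'}/2-R+o(1))}.$$
Since $D_{\theta'}<2R$, typically $N\ge1$. Now (8) follows from (7).

For two states $\|O_y\|\le1$, so Lemma 1 with $\varepsilon=1$ gives $F\ge h/3$. Deleting all other codewords and using (8), we obtain
$$\limsup E_n\le R-\Lambda'(\theta)=E_{\rm x}(1/\theta)-2R/\theta+R\le E_{\rm trc}.$$
Together with the lower bound, this also shows that $E_{\rm trc}=R-\Lambda'(\theta)$ in this range.

### C. Rates $R^*<R\le R_{\rm cr}$

We first show that, for $R>R^*$, typically
$$H=(1+O(e^{-cn}))\,\mathbb EH.\tag{9}$$
Take $\mathcal T=\mathcal T(1,\delta)$. By (5), (7) and Markov's inequality, the pairs outside $\mathcal T$ contribute at most $e^{-cn}\mathbb EH$ to $H$, both in mean and typically.

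The kernel $g=h\mathbf 1_{\mathcal T}$ satisfies $g\le e^{n(\Lambda(1)+D_1+o_\delta)}$ and $\mathbb Eg\le e^{n\Lambda(1)}$. By (4),
$$\operatorname{Var}\sum_{m<m'}g\le M^2\mathbb Eg^2+M^3\,\mathbb E[g(\mathbf X,\mathbf X')g(\mathbf X,\mathbf X'')]\le e^{n(2\Lambda(1)+o_\delta)}\big(M^2e^{nD_1}+M^3e^{nD_1/2}\big).$$
For small $\delta$ this is exponentially smaller than $(\mathbb EH)^2$, by (7) and $D_1<2R$. Chebyshev's inequality proves (9).

To control $\Delta_\varepsilon$, define $K(x,x')=\operatorname{Tr}\big[(\sigma^x)^{1/4}(\sigma^{x'})^{1/4}\big]^2$, the trace of the square, and extend it multiplicatively to words. Then $K\ge0$, and
$$B(x,x')-K(x,x')=\tfrac12\big\|[(\sigma^x)^{1/4},(\sigma^{x'})^{1/4}]\big\|_2^2.\tag{10}$$
Hence $\kappa=\mathbb EK(X,X')/\mathbb EB(X,X')$ is at most one, and is less than one for noncommuting channels. The quantity $K$ is the $\alpha$-$z$ overlap with $z=2$, used to separate the noncommuting case for two hypotheses in [14].

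Let $\lambda\in(0,1)$ be a lower bound on the nonzero eigenvalues of the $\sigma^x$. Let $w(y)$ equal $\lambda^{-n}$ on $(0,\lambda^n]$, $1/y$ on $(\lambda^n,1]$, and $1/y^2$ on $(1,\infty)$. Then
$$\int_0^\infty w(y)\big(1+\log(1+y^{-2})\big)\,dy=O(n^2).\tag{11}$$
Every output state $A$ satisfies $G_y(A)\le I$ and $G_y(A)\le w(y)A$. Hence $G_y(A)\le(w(y)A)^\alpha$ for $0<\alpha\le1$.

Put $T_y=\mathbb EG_y(\sigma^{\mathbf X})$, and let $G,G'$ be the operators $G_y$ of two words. Taking $\alpha=1/(1+s)$, $1/2$ and $1/4$ gives, for $s\ge0$,
$$\operatorname{Tr}T_y^{1+s}\le w(y)e^{-nE_0(s)},\qquad\operatorname{Tr}GG'\le w(y)B,\qquad\|G^{1/2}G'^{1/2}\|_4^4\le w(y)K.\tag{12}$$

**Lemma 3.** (a) If $O=O'+O''$ with $O',O''$ Hermitian, then
$$\operatorname{Tr}[O^2\mathbf 1\{|O|>\varepsilon\}]\le16\varepsilon^{-2}\operatorname{Tr}O'^4+4\operatorname{Tr}O''^2.$$
(b) If $R<R_{\rm cr}$, there are $c,C>0$ such that, for all $\varepsilon>0$,
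$$\mathbb E\Delta_\varepsilon\le Cn^2M^2e^{-nE_0(1)}\big[(1+\varepsilon^{-2})e^{-cn}+\varepsilon^{-2}\kappa^n\big].$$

*Proof.* See Appendix.

Let $R^*<R<R_{\rm cr}$ and $\varepsilon=e^{\eta n}$, with $\eta>0$ arbitrary. By Lemma 3(b), (7) and (9), typically $\Delta_\varepsilon\le H/2$. Lemma 1 gives $F\ge e^{-\eta n}H/6$. Therefore $\limsup E_n\le E_0(1)-R\le E_{\rm trc}$.

For $R=R_{\rm cr}$, apply this to the first $\lceil e^{nR'}\rceil$ codewords. This gives $\limsup E_n\le E_0(1)-2R'+R$, and we let $R'\uparrow R$.

### D. Rates $R>R_{\rm cr}$

Here the converse is of sphere-packing type [4], [5]. We give a direct proof for the i.i.d. ensemble with arbitrary $Q$. Fix $s\in(0,1)$ with $\rho:=E_0'(s)<R$, and put $\alpha=1/(1+s)$.

*Choice of scale.* Let $y_j=2^{-j}$ for $1\le j\le J=\lceil n\log_2(1/\lambda)\rceil+1$. Every nonzero eigenvalue of an output state $A$ lies in some interval $(y_j,2y_j]$. Hence $A^\alpha\le4\sum_jy_j^\alpha G_{y_j}(A)$.

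Average over the word and take Schatten $(1+s)$-norms. The triangle inequality yields some $y=y_j$ for which $T=T_y$ satisfies
$$y\operatorname{Tr}T^{1+s}\ge(4J)^{-2}e^{-nE_0(s)}.$$
On the other hand, $G_y(A)\le(A/y)^{1/(1+u)}$ gives $y\operatorname{Tr}T^{1+u}\le e^{-nE_0(u)}$ for all $u\ge0$.

Fix $\delta\in(0,R-\rho)$. Let $Z$ be the spectral projection of $T$ onto $[e^{-n(\rho+\delta)},e^{-n(\rho-\delta)}]$. For small $u>0$,
$$y\operatorname{Tr}(I-Z)T^{1+s}\le e^{-nE_0(s+u)+nu(\rho-\delta)}+e^{-nE_0(s-u)-nu(\rho+\delta)}\le2e^{-n(E_0(s)+u\delta/2)}.$$
Consequently, for large $n$,
$$\mu:=y\operatorname{Tr}ZT\ge e^{-n(E_0(s)-s\rho+\delta)},\qquad y\operatorname{Tr}Z\le e^{n(\rho+\delta)}\mu.\tag{13}$$

*A bound for every code.* Put $g(\mathbf x)=y\operatorname{Tr}ZG_y(\sigma^{\mathbf x})$, so that $\mathbb Eg=\mu$. For any POVM and $G=G_y(A_m)$,
$$\|ZG^{1/2}\|_2\le\|Z\Pi_m\|_2+\|(I-\Pi_m)G^{1/2}\|_2 .$$
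Squaring and using $yG\le A_m$ gives $g(\mathbf x_m)\le2y\operatorname{Tr}Z\Pi_m+2\operatorname{Tr}A_m(I-\Pi_m)$. Summing over $m$,
$$F\ge\tfrac12\sum_mg(\mathbf x_m)-y\operatorname{Tr}Z.\tag{14}$$

*Concentration.* Since $t\mapsto t^s$ is operator monotone,
$$Z\le e^{ns(\rho+\delta)}T^s\le e^{ns(\rho+\delta)}y^{-\alpha s}(\Omega_s^{\otimes n})^s.$$
Together with $G_y(A)\le(A/y)^\alpha$ and (13), this gives $g(\mathbf x)\le\mu e^{2n\delta}\prod_i\ell_s(x_i)$.

We have $\mathbb E\ell_s=1$ and, by Lemma 2, $\mathbb E\,\ell_s\log\ell_s<R$. So some $p\in(1,2]$, independent of $\delta$, satisfies $\log\mathbb E\ell_s^p<(p-1)R$. The von Bahr–Esseen inequality [18] states that $\mathbb E|\sum\xi_m|^p\le2\sum\mathbb E|\xi_m|^p$ for independent centered variables. It gives
$$\mathbb P\Big[\sum_mg(\mathbf X_m)<M\mu/2\Big]\le CM^{1-p}e^{4n\delta}(\mathbb E\ell_s^p)^n,$$
which is exponentially small for small $\delta$. By (13) and (14), typically $P_e\ge\mu/8$. Letting $\delta\downarrow0$, we get $\limsup E_n\le E_0(s)-sE_0'(s)$.

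Finally, let $s_0<1$ be the infimum of the $s\ge0$ such that $E_0'<R$ on $[s,1]$. Either $s_0=0$ or $E_0'(s_0)=R$. Letting $s\downarrow s_0$ gives $\limsup E_n\le E_0(s_0)-s_0R\le E_{\rm trc}$. This proves Theorem 1. ∎

### E. The Mean Exponent and the Rate $R_\infty$

Let $B_{\min}$ be the least positive value of $B$ on symbols. If $P_e>0$, some two codewords are not orthogonal, so $F\ge h/3\ge(\lambda B_{\min})^n/6$. Thus $E_n$ is uniformly bounded whenever it is finite. For $R>R_\infty$, Theorem 1 then implies $\mathbb E[E_n\mid P_e>0]\to E_{\rm trc}$. If no two states are orthogonal, the conditioning is vacuous, and (1) is the typical random coding exponent as defined by the ensemble mean in [1].

At $R=R_\infty>0$, the expected number of nonorthogonal pairs tends to $1/2$. Hence $\liminf\mathbb P[P_e=0]\ge1/2$. But (1) is finite there, since $E_{\rm x}(r)-2rR_\infty\le-\log B_{\min}$. The conclusion of Theorem 1 therefore fails at this rate.

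## III. Second Result

### A. The Error Probability of a Typical Code

**Theorem 2.** Let the channel be noncommuting and let $R_\infty<R<R_{\rm cr}$. There is $c>0$ such that, with probability $1-O(e^{-cn})$,
$$P_e(\mathsf C_n)=\frac{1+O(e^{-cn})}{M}\sum_{m<m'}h\big(\sigma^{\mathbf X_m},\sigma^{\mathbf X_{m'}}\big).$$

Noncommutativity cannot be dropped. For the noiseless binary channel with uniform $Q$ and $\frac12\log2<R<\log2$, $F$ is asymptotic to the number of equal pairs of codewords, which is $2H$.

*Proof.* By Lemma 1, it suffices to show that typically $\Delta_\varepsilon\le e^{-cn}H$ for $\varepsilon=e^{-\eta n}$ and some $\eta>0$. For $R>R^*$ this follows from Lemma 3(b), (7) and (9), because $\kappa<1$.

Let $R\le R^*$. Take $\theta$ and $b$ as in Section II-B, and let $\mathcal T=\mathcal T(\theta,\delta)$ with $\delta$ small. Then $M^2e^{n\Lambda(\theta)}\sim b^\theta$. Apply Markov's inequality to $(\sum B)^\theta\le\sum B^\theta$ and use (5). For every $\eta>0$, typically
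$$\sum_{m<m'}B\le be^{\eta n},\qquad\sum_{m<m'}B\,\mathbf 1_{\mathcal T^c}\le be^{-cn},\tag{15}$$
where $c$ does not depend on $\eta$.

By (4) and $D_\theta=2R$,
$$M^3\,\mathbb P[(\mathbf X,\mathbf X')\in\mathcal T,\ (\mathbf X,\mathbf X'')\in\mathcal T]\le e^{-n(I_\theta/2-o_\delta)}.\tag{16}$$
So typically no two pairs in $\mathcal T$ share a codeword.

A noncommuting pair of symbols has $B>0$, so it occupies a positive fraction of the positions of every pair in $\mathcal T$. By (10), $K\le e^{-cn}B$ on $\mathcal T$.

Let $O'_y$ consist of the blocks of $O_y$ that belong to pairs in $\mathcal T$, and let $O''_y=O_y-O'_y$. These pairs are disjoint, so $O'_y$ is a direct sum of $2\times2$ block matrices. By (12),
$$\operatorname{Tr}O_y'^4\le2w(y)\sum_{m<m'}K\,\mathbf 1_{\mathcal T},\qquad\operatorname{Tr}O_y''^2\le2w(y)\sum_{m<m'}B\,\mathbf 1_{\mathcal T^c}.$$
Lemma 3(a), (11) and (15) now give $\Delta_\varepsilon\le Cn^2be^{-n(c-3\eta)}$. By (8), $H\ge be^{-\eta n}$. Taking $\eta<c/4$ completes the proof. ∎

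### B. Prefactors and Limit Laws

Let $\mathbb G$ be the closed subgroup of $\mathbb R$ generated by all values of $L$. Let $\mathbb G_0\subseteq\mathbb G$ be the closed subgroup generated by differences of two values of $L$ that belong to the same pair $(x,x')$. Integrals over $\mathbb R$ use Lebesgue measure, and integrals over a coset of $d\mathbb Z$ use $d$ times counting measure. If $\mathbb G\neq\{0\}$, put $\gamma=\int_{\mathbb G}\phi$. This equals $\pi$ when $\mathbb G=\mathbb R$.

For $(X,X')\sim P_\theta$, define
$$\tau_\theta=\mathbb E\operatorname{Var}(L\mid X,X'),\qquad\nu_\theta=\operatorname{Var}\mathbb E[L\mid X,X'].$$

**Theorem 3.** Let the channel be noncommuting.

(a) If $R^*<R<R_{\rm cr}$, then almost surely
$$P_e(\mathsf C_n)\sim e^{-n(E_0(1)-R)}\times\begin{cases}1/4,&\mathbb G=\{0\},\\[4pt]\dfrac{\gamma}{2\sqrt{2\pi n(\tau_1+\nu_1)}},&\mathbb G\ne\{0\}.\end{cases}$$

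(b) Let $R_\infty<R<R^*$, and let $\theta\in(0,1)$ solve $D_\theta=2R$. Suppose that either $\mathbb G=\{0\}$, in which case put $\iota=0$, or $\mathbb G_0\ne\{0\}$, in which case put $\iota=1$. Then $\log W_n$ is bounded in probability, where
$$W_n=n^{(1/\theta+\iota)/2}\,e^{nE_{\rm trc}(R,Q)}\,P_e(\mathsf C_n).$$

(c) In (b), suppose also that $\mathbb G_0=\mathbb G$ and that the finite values of $\log B(x,x')$ generate a dense subgroup of $\mathbb R$. Then $W_n$ converges in distribution to the positive stable law with Laplace transform $\exp(-kz^\theta)$, where
$$k=\frac{\Gamma(1-\theta)}{2\theta\sqrt{2\pi\Lambda''(\theta)}}\times\begin{cases}2^{-\theta},&\iota=0,\\[2pt]\big(\gamma/\sqrt{2\pi\tau_\theta}\big)^{\theta}\,(1+\theta\nu_\theta/\tau_\theta)^{-1/2},&\iota=1.\end{cases}$$

Pure-state channels have $\mathbb G=\{0\}$. Full-rank channels have $\mathbb G_0\neq\{0\}$, because a constant $L$ for a full-rank pair forces the two states to be proportional, hence equal. So (b) covers both classes. The transition at $R^*$ is analogous to the one for sums of random exponentials [19].

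We need the Gnedenko–Stone local limit theorem with one additional coordinate. Below, $\mathsf N$ is a standard normal variable.

**Lemma 4.** Let $(U_i,V_i)$, $i\le n$, be independent. Suppose each has one of finitely many fixed, finitely supported laws, and that the frequencies of these laws converge to positive limits. Let each $V_i$ be centered and uncorrelated with $U_i$.

Put $U=\sum U_i$ and $V=\sum V_i$, with $\operatorname{Var}U/n\to v$ and $\operatorname{Var}V/n\to\nu$. Suppose that differences of atoms of the same law of $U_i$ generate a closed subgroup $\mathbb A\ne\{0\}$. If $f$ is continuous and $|f(u,t)|\le Ce^{-c|u|}$, then for any real sequence $a_n$,
$$\sqrt{2\pi nv}\;\mathbb Ef\big(U-a_n,V/\sqrt n\big)=e^{-(a_n-\mathbb EU)^2/(2nv)}\int_{\mathbb A_n}\mathbb Ef(u,\sqrt\nu\,\mathsf N)\,du+o(1),$$
where $\mathbb A_n$ is the coset of $\mathbb A$ containing $U-a_n$.

*Proof.* See Appendix.

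*Proof of Theorem 3.* (a) By Theorem 2, (9) and (6), almost surely
$$P_e\sim\tfrac M2\,e^{-nE_0(1)}\,\mathbb E\,\phi\Big(\sum_iL_i\Big),$$
where the $L_i$ are i.i.d. and their symbol pairs have law $P_1$. If $\mathbb G=\{0\}$, the expectation is $1/2$. Otherwise $L$ is symmetric, has an atom at zero, and has variance $\tau_1+\nu_1$. Lemma 4 with $\mathbb A=\mathbb G$ gives the claim.

(b), (c) Put $\beta=b\,n^{-(1/\theta+\iota)/2}$ and $H_{\mathcal T}=\sum_{m<m'}h\mathbf 1_{\mathcal T}$, with $\mathcal T$ as in the proof of Theorem 2. Recall that $E_{\rm trc}=R-\Lambda'(\theta)$. By Theorem 2, (8) and (15), $W_n=(1+o(1))H_{\mathcal T}/\beta$ almost surely.

*Poisson approximation.* Fix $z>0$. Given the code, mark each pair independently with probability $(1-e^{-zh/\beta})\mathbf 1_{\mathcal T}$. Then $\mathbb Ee^{-zH_{\mathcal T}/\beta}$ is the probability that no pair is marked. The expected number of marks is
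$$\Psi_n=\binom M2\,\mathbb E\big[(1-e^{-zh/\beta})\mathbf 1_{\mathcal T}\big].$$
Each mark is independent of the family of marks on pairs disjoint from it. The Chen–Stein bound [20, Theorem 1] then gives $|\mathbb Ee^{-zH_{\mathcal T}/\beta}-e^{-\Psi_n}|\le b_1+b_2$. Here $b_1$ sums the products of the marking probabilities over intersecting pairs, and $b_2$ sums the joint marking probabilities over distinct intersecting pairs. We have $b_1\le M^3\mathbb P[\mathcal T]^2\to0$ by (4), and $b_2\to0$ by (16).

*Change of measure.* Define
$$u=\log(B/b)+\frac{\log n}{2\theta},\qquad Y_n=n^{\iota/2}\,\frac hB,$$
so that $h/\beta=Y_ne^u$. Since $\binom M2e^{n\Lambda(\theta)}\sim b^\theta/2$,
$$\Psi_n\sim\frac{\sqrt n}2\,\mathbb E_{P_\theta^n}\Big[e^{-\theta u}\big(1-e^{-zY_ne^u}\big)\mathbf 1_{\mathcal T}\Big].\tag{17}$$
The integrand is at most $(zY_n)^\theta\le(z\sqrt n)^\theta$. Joint types farther than $n^{-1/3}$ from $P_\theta$ have probability $O(e^{-cn^{1/3}})$, so they are negligible.

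If $\iota=0$, then $Y_n=1/2$. If $\iota=1$, apply Lemma 4 conditionally on the pair of words, with $U_i=L_i$, $V_i=0$ and $a_n=0$. Uniformly over the remaining types,
$$Y_n=\frac{\gamma_n}{\sqrt{2\pi\tau_\theta}}\,e^{-V^2/(2n\tau_\theta)}+o(1),\qquad V=\sum_i\mathbb E[L\mid x_i,x'_i].\tag{18}$$
Here $\gamma_n$ is the integral of $\phi$ over a coset of $\mathbb G_0$. It lies between two positive constants, and equals $\gamma$ if $\mathbb G_0=\mathbb G$.

*Evaluation.* Now apply Lemma 4 under $P_\theta^n$, with $U_i=\log B(x_i,x'_i)$, $V_i=\mathbb E[L\mid x_i,x'_i]$ and $a_n=n\Lambda'(\theta)-(\log n)/(2\theta)$. Under exchange of the two symbols, $P_\theta$ and $U_i$ are symmetric and $V_i$ is antisymmetric. Hence $V_i$ is centered and uncorrelated with $U_i$.

The integrand in (17) increases with $Y_n$ and is at most $\min\{e^{-\theta u},zY_ne^{(1-\theta)u}\}$. So the $o(1)$ in (18) can be removed by bounding $Y_n$ from both sides.

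Under the hypotheses of (c), we obtain
$$\Psi_n\to\frac1{2\sqrt{2\pi\Lambda''(\theta)}}\;\mathbb E\int_{\mathbb R}e^{-\theta u}\big(1-e^{-zYe^u}\big)\,du.$$
Here $Y=1/2$ if $\iota=0$, and $Y=\gamma(2\pi\tau_\theta)^{-1/2}e^{-\nu_\theta\mathsf N^2/(2\tau_\theta)}$ if $\iota=1$. The integral equals $(zY)^\theta\,\Gamma(1-\theta)/\theta$. Thus $\Psi_n\to kz^\theta$, which proves (c).

Under the hypotheses of (b), replace $\gamma_n$ by its upper and lower bounds. The integral may now be over a lattice coset, but it still lies between two positive constants times $(zY)^\theta$. Hence
$$cz^\theta\le\liminf\Psi_n\le\limsup\Psi_n\le Cz^\theta,$$
with $c,C$ independent of $z$. Letting $z\to0$ and $z\to\infty$ shows that $W_n$ and $1/W_n$ are bounded in probability. ∎

## IV. A Numerical Example

Take two equiprobable pure states with squared overlap $1/2$. Then $e^{-E_0(1)}=3/4$, $R_\infty=0$, $R^*\approx0.028$ and $R_{\rm cr}\approx0.209$ nats. Between the last two rates, Theorem 3(a) gives
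$$P_e(\mathsf C_n)\sim\tfrac14\,e^{nR}\,(3/4)^n\quad\text{almost surely}.$$
Below $R^*$, Theorem 3(b) gives $-\log P_e=nE_{\rm trc}+\frac1{2\theta}\log n+O(1)$ in probability. Part (c) does not apply, because $\log B$ is lattice for binary inputs.

## V. Conclusion

For finite CQ channels, the lower bound of [1] is the almost sure limit of the error exponent, for every input distribution and every positive rate other than $R_\infty$. For noncommuting channels and $R_\infty<R<R_{\rm cr}$, the harmonic pairwise sum gives the typical error probability itself. For commuting channels, and at or above the critical rate, we have determined only the exponent.

## Appendix

### A. Proof of Lemma 1

*Lower bound.* Index by $k$ the eigenvectors $u_k$ of all the $A_m$ that have eigenvalues $\lambda_k>0$. Let $m(k)$ be the corresponding message. Put $t_k(y)=\lambda_k(\lambda_k^2+y^2)^{-1/2}$. In this basis, $O_y(k,l)=t_kt_l\langle u_k,u_l\rangle$ when $m(k)\ne m(l)$, and all other entries vanish.

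By Naimark's theorem, we may enlarge the space and take the optimal POVM to be projective. Put $f_k=\Pi_{m(k)}u_k$ and $e_k=u_k-f_k$. Then $F=\sum_k\lambda_k\|e_k\|^2$. Bessel's inequality within each message gives, for every vector $\xi$,
$$\sum_k|\langle f_k,\xi\rangle|^2\le\sum_m\|\Pi_m\xi\|^2=\|\xi\|^2.\tag{19}$$
For $m(k)\ne m(l)$, the vectors $f_k$ and $f_l$ are orthogonal, so
$$\langle u_k,u_l\rangle=\langle f_k,e_l\rangle+\langle e_k,f_l\rangle+\langle e_k,e_l\rangle.\tag{20}$$

Let $N_y$ be the matrix $O_y\mathbf 1\{|O_y|\le\varepsilon\}$ with its diagonal blocks set to zero. Then $\|N_y\|\le2\varepsilon$. Since $O_y$ has zero diagonal blocks,
$$\operatorname{Tr}N_y^2\le\operatorname{Tr}\big[O_y^2\mathbf 1\{|O_y|\le\varepsilon\}\big]=\operatorname{Tr}N_yO_y .$$
Define
$$H_\varepsilon=\frac1\pi\int_0^\infty\operatorname{Tr}N_yO_y\,dy,\qquad C_{lk}=\frac2\pi\int_0^\infty t_kt_l\,N_y(l,k)\,dy.$$
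Then $H_\varepsilon\ge H-\Delta_\varepsilon$. The matrix $(C_{lk})$ is Hermitian with zero diagonal blocks, so (20) gives
$$2H_\varepsilon=\sum_{k,l}C_{lk}\langle u_k,u_l\rangle=2\operatorname{Re}\sum_{k,l}C_{lk}\langle f_k,e_l\rangle+\sum_{k,l}C_{lk}\langle e_k,e_l\rangle.\tag{21}$$

The matrix $(t_kt_l\langle e_k,e_l\rangle)$ is positive semidefinite. Hence, by (2), the last sum in (21) is at most
$$2\varepsilon\cdot\frac2\pi\int_0^\infty\sum_kt_k^2\|e_k\|^2\,dy=2\varepsilon F.$$
Next, Cauchy–Schwarz in $y$ and (2) give
$$\sum_{k,l}\frac{|C_{lk}|^2}{\lambda_l}=\frac12\sum_{k,l}|C_{lk}|^2\,\frac{\lambda_k+\lambda_l}{\lambda_k\lambda_l}\le\frac1\pi\int_0^\infty\operatorname{Tr}N_y^2\,dy\le H_\varepsilon .$$
With (19), this yields $|\sum C_{lk}\langle f_k,e_l\rangle|\le\sqrt{H_\varepsilon F}$. Therefore
$$2H_\varepsilon\le2\sqrt{H_\varepsilon F}+2\varepsilon F\le H_\varepsilon+(1+2\varepsilon)F,$$
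which is the lower bound.

*Upper bound.* For the measurement (3), expanding $\|A_mS^{-1/2}A_m^{1/2}-A_m^{1/2}\|_2^2\ge0$ gives
$$\operatorname{Tr}A_m\Pi_m\ge2\operatorname{Tr}A_m^2S^{-1/2}-1.$$
Summing over $m$ yields the known bound $F\le2(M-\operatorname{Tr}\sqrt S)$ [16].

The matrix $S$ has the same nonzero eigenvalues as the block matrix $(A_mA_{m'})$. Factoring out the diagonal blocks gives
$$\det(I+S/y^2)=\det(I+O_y)\prod_m\det(I+A_m^2/y^2).$$
Using $\int_0^\infty\log(1+a^2/y^2)\,dy=\pi a$ and $\operatorname{Tr}O_y=0$, we obtain
$$F\le\frac1\pi\int_0^\infty\operatorname{Tr}\psi(O_y)\,dy,\qquad\psi(x)=2x-2\log(1+x).$$

The matrix $O_y+\bigoplus_mG_y(A_m)$ is positive semidefinite, so $O_y\ge-(1+y^2)^{-1}I$. For $x\ge0$ we have $\psi(x)\le x^2$. For $0<u<1$,
$$\psi(-u)=u^2\Big(1+\sum_{j\ge1}\frac{2u^j}{j+2}\Big)\le u^2\min\Big\{\frac1{1-u},\ 1+2\log\frac1{1-u}\Big\}.$$
An eigenvalue $x\ge-\varepsilon$ of $O_y$ thus contributes at most $x^2/(1-\varepsilon)$. Any other eigenvalue contributes at most $x^2(1+2\log(1+y^{-2}))$. Integrating gives the upper bound. ∎

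### B. Proof of Lemma 2

Write $a_x=(\sigma^x)^{1/(1+s)}$, $\Omega=\Omega_s$ and $z=\operatorname{Tr}\Omega^{1+s}$. Differentiation gives
$$E_0'(s)=\frac1z\sum_xQ(x)\operatorname{Tr}\big[\Omega^sa_x\log a_x-a_x\Omega^s\log\Omega\big].\tag{22}$$
Let $(a_{x,i},u_{x,i})$ and $(\omega_j,v_j)$ be complete eigensystems of $a_x$ and $\Omega$. Then (22) is the relative entropy between the probability distributions
$$Q(x)\,a_{x,i}\,\omega_j^s\,|\langle u_{x,i},v_j\rangle|^2/z\qquad\text{and}\qquad Q(x)\,\omega_j^{1+s}\,|\langle u_{x,i},v_j\rangle|^2/z$$
on triples $(x,i,j)$. Their $x$-marginals are $Q\ell_s$ and $Q$. Data processing proves the first claim.

Now let $s=1$, so that $p_1=Q\ell_1$. Consider the states $\omega_x=\Omega^{1/2}a_x\Omega^{1/2}/(z\ell_1(x))$ and $\omega=\Omega^2/z$. The POVM $\{Q(x')\Omega^{-1/2}a_{x'}\Omega^{-1/2}\}_{x'}$ maps them to $P_1(\cdot\mid x)$ and $p_1$. Hence $I_1\le\sum_xp_1(x)D(\omega_x\|\omega)$.

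The Araki–Lieb–Thirring inequality [21] states that $\operatorname{Tr}(\Omega^{1/2}a_x\Omega^{1/2})^p\le\operatorname{Tr}\Omega^pa_x^p$ for $p\ge1$, with equality at $p=1$. Differentiating at $p=1$ and using (22) gives
$$\sum_xp_1(x)D(\omega_x\|\omega)\le E_0'(1)-D(p_1\|Q).$$
Since $R^*=I_1/2+D(p_1\|Q)$, the second claim follows. ∎

### C. Proof of Lemma 3

(a) Let $x_j$ and $x'_j$ be the ordered eigenvalues of $O$ and $O'$. The Hoffman–Wielandt inequality [21] gives $\sum_j(x_j-x'_j)^2\le\operatorname{Tr}O''^2$. Suppose $|x_j|>\varepsilon$. If $|x'_j|\ge|x_j|/2$, then $x_j^2\le16x_j'^4/\varepsilon^2$. Otherwise $x_j^2\le4(x_j-x'_j)^2$. Summing over $j$ proves (a).

(b) Fix $\delta\in(0,R_{\rm cr}-R)$ and put $\zeta=e^{-\delta n}$. Fix $y$, and write $T=T_y$, $w=w(y)$ and $G_m=G_y(A_m)$. Let $Z$ be the spectral projection of $T$ onto $[0,\zeta/M]$. Since $R+\delta<E_0'(1)$, (12) gives, for a small fixed $u>0$,
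$$\operatorname{Tr}T^2(I-Z)\le(M/\zeta)^u\operatorname{Tr}T^{2+u}\le Cwe^{-n(E_0(1)+c)}.\tag{23}$$

Let $O'$ have zero diagonal blocks and off-diagonal blocks $G_m^{1/2}ZG_{m'}^{1/2}$. Put $O''=O_y-O'$. By independence of the codewords,
$$\mathbb E\operatorname{Tr}O''^2\le M^2\operatorname{Tr}T^2(I-Z).$$
Also,
$$\operatorname{Tr}O'^4=\sum\operatorname{Tr}\big[G_{m_1}ZG_{m_2}ZG_{m_3}ZG_{m_4}Z\big],$$
where cyclically consecutive indices are distinct. There are three kinds of terms.

1. *All four indices are distinct.* There are at most $M^4$ such terms. Each has mean $\operatorname{Tr}(TZ)^4\le(\zeta/M)^2\operatorname{Tr}T^2$.

2. *Exactly one of $m_1=m_3$ and $m_2=m_4$ holds.* There are at most $2M^3$ such terms. Since $0\le TZ\le(\zeta/M)I$ and $G^2\le G$, each has mean $\mathbb E\operatorname{Tr}[G(TZ)G(TZ)]\le(\zeta/M)\operatorname{Tr}T^2$.

3. *Both equalities hold.* There are at most $M^2$ such terms. Since $G^{1/2}(I-Z)G'^{1/2}$ is a contraction, each satisfies
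$$\|G^{1/2}ZG'^{1/2}\|_4^4\le8\|G^{1/2}G'^{1/2}\|_4^4+8\|G^{1/2}(I-Z)G'^{1/2}\|_2^2.$$
By (12), its mean is at most $8w\kappa^ne^{-nE_0(1)}+8\operatorname{Tr}T^2(I-Z)$.

Using (23) and $\operatorname{Tr}T^2\le we^{-nE_0(1)}$, we conclude that
$$\mathbb E\operatorname{Tr}O'^4\le CwM^2e^{-nE_0(1)}(e^{-cn}+\kappa^n).$$
Apply (a) and integrate over $y$ using (11). ∎

### D. Proof of Lemma 4

Let $\chi_n(\xi,\xi')$ be the characteristic function of $(U-\mathbb EU,V/\sqrt n)$, and fix $\xi'$. The central limit theorem gives $\chi_n(\xi/\sqrt n,\xi')\to e^{-(v\xi^2+\nu\xi'^2)/2}$.

The summands are bounded and their two coordinates are uncorrelated. Hence $|\chi_n(\xi,\xi')|\le e^{-cn\xi^2}$ for $|\xi|\le\xi_0$, for some $\xi_0>0$ and all large $n$. By the definition of $\mathbb A$ and compactness, $|\chi_n(\xi,\xi')|\le e^{-cn}$ for $\xi_0\le|\xi|\le\xi_1$ and large $n$. Here $\xi_1$ is any fixed number if $\mathbb A=\mathbb R$, and $\xi_1=\pi/d$ if $\mathbb A=d\mathbb Z$.

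Fourier inversion and dominated convergence now prove the formula, uniformly in $a_n$, for $f(u,t)=f_1(u)e^{i\xi't}$. In the nonlattice case, $f_1$ is any continuous integrable function with compactly supported Fourier transform. In the lattice case, it is the indicator of a point of the coset. In particular, $\mathbb P[U\in[a,a+1]]=O(n^{-1/2})$ uniformly in $a$.

Pass to a subsequence along which the Gaussian factor and the coset converge. Lévy's continuity theorem in $t$, together with the standard approximation argument in $u$ [22, Section 10.2], extends the formula to bounded continuous $f$ that vanish for large $|u|$. The uniform bound on intervals controls the exponential tails. Every subsequence has such a further subsequence, so the lemma follows. ∎
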